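\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{A short convergence proof for the distributed proximal algorithm with random reshuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-smooth convex finite-sum problems over time-varying networks can be solved by DPG-RR, the distributed proximal-gradient algorithm with random reshuffling of Jiang, Zeng, Sun, Chen and Xie. Their main theorem gives consensus and an expected optimality gap of $\mathcal{O}(\frac1T+\frac1{\sqrt T})$ after $T$ epochs. This paper gives a short, self-contained proof of that theorem. The iterates of each single agent form a perturbed proximal point sequence for the global objective, and the total perturbation is bounded independently of $T$. One subgradient inequality and a telescoping sum then give the rate. The proof uses no probability, so the bound holds for every choice of permutations. It also needs no upper limit on the step-size constant and no convexity of the individual summands.
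\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{egularized} finite-sum minimization over a network arises when several agents train one model on data that they hold separately. Proximal steps deal with the non-smooth regularizer, and averaging with neighbors keeps the local models close. Nedi\'c and Ozdaglar \cite{NO} analyzed distributed subgradient methods through the geometric mixing of time-varying weight matrices. Chen and Ozdaglar \cite{CO} placed a growing number of averaging rounds before each proximal step. They showed that the network average follows an inexact centralized proximal-gradient method, and applied the error analysis of Schmidt, Le Roux and Bach \cite{SLB}.

Random reshuffling (RR) replaces a full gradient step by one pass through the samples in random order; see \cite{survey} for a survey. For a single agent, Mishchenko, Khaled and Richt\'arik analyzed RR \cite{MKR} and its proximal version \cite{ProxRR}. Liu and Zhou \cite{LZ} obtained last-iterate rates for the proximal version with convex summands, including rates for arbitrary permutations. Li \cite{Li} allows non-convex summands when their average is strongly convex. These works do not treat time-varying networks.

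Jiang, Zeng, Sun, Chen and Xie \cite{Jiang} combined multi-step averaging and RR in the algorithm DPG-RR. Their proof of convergence, the only one we know, also combines the two analyses.\footnote{Theorem numbers and comparisons refer to the arXiv version of \cite{Jiang}.} It follows the network average, which takes an inexact proximal step. This brings in $\varepsilon$-subdifferentials, several error sequences and two lemmas of \cite{SLB}. The reshuffling is handled as in \cite{MKR}, with Bregman divergences, a forward per-epoch deviation and the variance of sampling without replacement.

This paper proves the same theorem without those tools. It makes three contributions.
\begin{itemize}
\item We follow one agent instead of the network average. An agent's own proximal step is exact, so ordinary subgradients and one error sequence suffice.
\item We compare all gradients used in an epoch with the gradient at that agent's \emph{next} iterate. The epoch becomes a perturbed proximal point step for the whole objective, and the rate follows from the definition of a subgradient.
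\item The resulting bound is explicit. It holds for each agent, each sequence of permutations and each step-size constant.
\end{itemize}

The ingredients are classical; the contribution is the reduction of DPG-RR to them. Proximal point iterations with summable errors go back to Rockafellar \cite{Rock}; see \cite{YT} for objective bounds. Forward-backward steps have been read as approximate proximal point steps before, for example in \cite{Svaiter}. Treating a pass through the data as one gradient step with a small error is standard for incremental methods \cite{Bert,Sra}. From \cite{CO} we take the comparison with a perturbed centralized method, and the idea of bounding disagreement by a polynomial times a geometric sequence. Our final bound has the same form as \cite[Proposition 1]{SLB}.

Section \ref{sec:pre} fixes notation, and Section \ref{sec:prob} states the problem, the algorithm and the theorem. Section \ref{sec:proof} proves the theorem from two propositions, whose proofs follow the conclusion in Section \ref{sec:con}.

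\section{Notations and Preliminaries}\label{sec:pre}

\subsection{Notations}
Let $[m]=\{1,\dots,m\}$. The norm and inner product on $\mathbb R^d$ are Euclidean, and $\partial h$ is the subdifferential of a convex function $h$. For a family $u=(u_1,\dots,u_m)$ of points in $\mathbb R^d$, put
\[
\bar u\triangleq\frac1m\sum_{j=1}^m u_j,\qquad \diam(u)\triangleq\max_{j,l}\|u_j-u_l\|.
\]
Any two convex combinations of the $u_j$ are at distance at most $\diam(u)$. In particular, $\|u_j-\bar u\|\le\diam(u)$. An $m\times m$ matrix $P$ acts on families by $(Pu)_j=\sum_l P_{jl}u_l$.

\subsection{Proximal Operator}
For a convex $h:\mathbb R^d\to\mathbb R$ and $\gamma>0$, let
\[
\prox_{\gamma,h}(v)\triangleq\argmin_{y\in\mathbb R^d}\Big\{h(y)+\frac1{2\gamma}\|y-v\|^2\Big\}.
\]
The optimality condition for this minimization is
\begin{equation}\label{eq:opt}
y=\prox_{\gamma,h}(v)\iff v-y\in\gamma\,\partial h(y).
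\end{equation}
Adding the subgradient inequalities for two such pairs $(v,y)$ and $(\tilde v,\tilde y)$ gives $\|y-\tilde y\|^2\le\langle v-\tilde v,y-\tilde y\rangle$. Hence $\prox_{\gamma,h}$ is nonexpansive.

\section{Problem Description and Algorithm}\label{sec:prob}

A network of $m$ agents is to minimize
\[
F(x)=f(x)+\phi(x),\qquad f(x)=\frac1m\sum_{j=1}^m\sum_{i=1}^n f_{j,i}(x),
\]
over $x\in\mathbb R^d$. Agent $j$ holds $f_{j,1},\dots,f_{j,n}$ and the possibly non-smooth regularizer $\phi$. In communication round $s\ge0$, the network has undirected edge set $\mathcal E(s)$ and weight matrix $A(s)=[a_{jl}(s)]$. The hypotheses are those of \cite{Jiang}.

\begin{assumption}\label{as:f}
There are constants $L,G_\phi,G_f$ such that:
\begin{itemize}
\item[(a)] $f$ and $\phi$ are convex functions on $\mathbb R^d$;
\item[(b)] each $f_{j,i}$ has an $L$-Lipschitz gradient;
\item[(c)] all subgradients of $\phi$ have norm at most $G_\phi$;
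\item[(d)] $\|\nabla f_{j,i}(x)\|\le G_f$ for all $j,i,x$;
\item[(e)] $F$ attains its minimum value $F_*$ at a point $x_*$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:net}
There are $\eta\in(0,1)$ and an integer $B\ge1$ such that, for every $s$:
\begin{itemize}
\item[(a)] $A(s)$ is doubly stochastic;
\item[(b)] $a_{jl}(s)\ge\eta$ if $j=l$ or $\{j,l\}\in\mathcal E(s)$, and all other entries vanish;
\item[(c)] the graph on $[m]$ with edge set $\mathcal E(s)\cup\dots\cup\mathcal E(s+B-1)$ is connected.
\end{itemize}
\end{assumption}

\begin{remark}
In \cite{Jiang}, each agent's information is required to reach all other agents in any $B$ consecutive rounds. This implies (c), whether the information travels directly or through relays.
\end{remark}

DPG-RR starts from arbitrary points $x_{j,0}\in\mathbb R^d$ and uses a constant step-size $\gamma>0$. In epoch $t=0,1,\dots$, agent $j$ takes a permutation $(\pi_{j,t}^0,\dots,\pi_{j,t}^{n-1})$ of $[n]$. We write $f_{j,t}^i\triangleq f_{j,\pi_{j,t}^i}$ for its functions in this order. The agent sets $x_{j,t}^0=x_{j,t}$ and computes
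\begin{subequations}\label{eq:alg}
\begin{align}
x_{j,t}^{i+1}&=x_{j,t}^i-\gamma\nabla f_{j,t}^i(x_{j,t}^i),\quad 0\le i<n,\label{eq:inner}\\
v_{j,t}&=\sum_{l=1}^m\lambda_{jl,t}\,x_{l,t}^n,\label{eq:mix}\\
x_{j,t+1}&=\prox_{\gamma,\phi}(v_{j,t}).\label{eq:prox}
\end{align}
\end{subequations}
Here $[\lambda_{jl,t}]=A(\mathbb T(t)+t)\cdots A(\mathbb T(t))$, where $\mathbb T(t)$ counts the earlier communication rounds.\footnote{This is the product defined in \cite{Jiang}, and it has $t+1$ factors. The prose there counts $t$ rounds. With $t$ factors, everything below holds after dividing $b_t$ in \eqref{eq:b} by $1-\eta^K$.} We write $x_t$, $x_t^n$ and $v_t$ for the corresponding families indexed by $j$. In \cite{Jiang} the permutations are uniformly random. Here they are arbitrary, and the agents may or may not share them.

To state the theorem, let $K\triangleq mB$, $G\triangleq2nG_f+G_\phi$ and, for $M>0$,
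\begin{align}
b_t&\triangleq(1-\eta^K)^{\lfloor t/K\rfloor}\big(\diam(x_0)+2MnG_f\,t\big),\label{eq:b}\\
R&\triangleq\max_j\|x_{j,0}-x_*\|+(2+MnL)\sum_{t=0}^\infty b_t+M^2nLG.\notag
\end{align}
The sequence $b_t$ decays geometrically, so $R$ is finite. Neither $b_t$ nor $R$ depends on $T$ or on the permutations.

\begin{theorem}\label{thm}
Let Assumptions \ref{as:f} and \ref{as:net} hold, and let $\gamma=M/\sqrt T$ with $M>0$ and an integer $T\ge1$. For every choice of permutations, the iterates \eqref{eq:alg} satisfy the following.
\begin{itemize}
\item[(1)] $\|x_{j,t}-\bar x_t\|\le b_t$ for all $j$ and $t$. In particular, $\lim_{t\to\infty}\|x_{j,t}-\bar x_t\|=0$.
\item[(2)] For every agent $j$,
\begin{equation}\label{eq:rate}
\frac1T\sum_{t=1}^T\big(F(x_{j,t})-F_*\big)\le\frac{R^2}{M\sqrt T}.
\end{equation}
The same bound holds for $F(\hat x_T)-F_*$, where $\hat x_T\triangleq\frac1{mT}\sum_{t=1}^T\sum_{j=1}^m x_{j,t}$.
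\end{itemize}
Consequently, $\mathbb E[F(\hat x_T)-F_*]=\mathcal O(\frac1T+\frac1{\sqrt T})$ under random reshuffling.
\end{theorem}

\begin{remark}
Theorem \ref{thm} contains \cite[Theorem III.1]{Jiang}, which asserts the limit in (1) and the bound in expectation for $M\le\sqrt6/(6Ln)$. In that range $M\le Mn\le1/L$, so $R$ is bounded uniformly in $n$ when the other constants and the initial distances are fixed.
\end{remark}

\section{Theoretical Analysis}\label{sec:proof}

The argument has three steps.
\begin{itemize}
\item[(a)] Write each agent's update as a proximal point step for $F$, with an error controlled by the disagreement and by $\gamma^2$.
\item[(b)] Bound the disagreement by $b_t$.
\item[(c)] Sum the subgradient inequality over the epochs.
\end{itemize}
The hypotheses of Theorem \ref{thm} are in force from now on. We measure disagreement by
\[
\delta_0\triangleq\diam(x_0),\qquad\delta_{t+1}\triangleq\diam(v_t).
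\]
Since the proximal operator is nonexpansive,
\begin{equation}\label{eq:diam}
\|x_{j,t}-\bar x_t\|\le\diam(x_t)\le\delta_t.
\end{equation}
The steps \eqref{eq:inner} move an agent by at most $\gamma nG_f$ in total. So any two inner iterates of the same epoch satisfy
\begin{equation}\label{eq:spread}
\|x_{j,t}^k-x_{l,t}^i\|\le\delta_t+2\gamma nG_f,\qquad 0\le i,k\le n.
\end{equation}

\subsection{Transformation of DPG-RR into a proximal point iteration}

For agent $j$, define the error
\[
e_{j,t}\triangleq v_{j,t}-x_{j,t}+\gamma\nabla f(x_{j,t+1}).
\]
By \eqref{eq:opt} and \eqref{eq:prox}, $v_{j,t}-x_{j,t+1}\in\gamma\,\partial\phi(x_{j,t+1})$. As $f$ is convex, adding $\gamma\nabla f(x_{j,t+1})$ gives
\begin{equation}\label{eq:ppa}
x_{j,t}+e_{j,t}-x_{j,t+1}\in\gamma\,\partial F(x_{j,t+1}).
\end{equation}
In other words, $x_{j,t+1}=\prox_{\gamma,F}(x_{j,t}+e_{j,t})$. The error is small because an epoch uses every summand exactly once.

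\begin{proposition}\label{prop:err}
For all $j$ and $t$,
\[
\|e_{j,t}\|\le\delta_{t+1}+\delta_t+\gamma nL(\delta_t+\gamma G).
\]
\end{proposition}
The proof is in Appendix \ref{app:err}.

\subsection{Summability of the disagreement}

The gradient steps let the disagreement grow at most linearly in $t$, while the averaging shrinks it by a factor exponential in $t$.

\begin{proposition}\label{prop:dis}
For all $t$, $\delta_t\le b_t$.
\end{proposition}
The proof is in Appendix \ref{app:dis}.

\subsection{Proof of Theorem \ref{thm}}
\begin{proof}
(1) Combine \eqref{eq:diam} with Proposition \ref{prop:dis}.

(2) Fix $j$ and put $r_t\triangleq\|x_{j,t}-x_*\|$. Since $\gamma\le M$ and $\gamma^2T=M^2$, the two propositions give
\begin{equation}\label{eq:budget}
r_0+\sum_{t=0}^{T-1}\|e_{j,t}\|\le R.
\end{equation}
By \eqref{eq:ppa} and the Cauchy--Schwarz inequality,
\begin{align}
0&\le\gamma\big(F(x_{j,t+1})-F_*\big)\notag\\
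&\le\langle x_{j,t}+e_{j,t}-x_{j,t+1},\,x_{j,t+1}-x_*\rangle\notag\\
&\le r_{t+1}\big[r_t+\|e_{j,t}\|-r_{t+1}\big].\label{eq:key}
\end{align}
The bracket is nonnegative: this follows from \eqref{eq:key} if $r_{t+1}>0$, and is clear if $r_{t+1}=0$. Thus $r_{t+1}\le r_t+\|e_{j,t}\|$, and \eqref{eq:budget} gives $r_{t+1}\le R$ for $t<T$. We may therefore replace the factor in front of the bracket by $R$. The sum over $t$ then telescopes:
\[
\gamma\sum_{t=1}^{T}\big(F(x_{j,t})-F_*\big)\le R\Big[r_0+\sum_{t=0}^{T-1}\|e_{j,t}\|-r_T\Big]\le R^2.
\]
Dividing by $\gamma T=M\sqrt T$ proves \eqref{eq:rate}. Averaging over $j$ and using the convexity of $F$ gives the bound for $\hat x_T$. It holds for all permutations, and hence in expectation.
\end{proof}

\section{Conclusion}\label{sec:con}

Each agent in DPG-RR runs a proximal point iteration on the global objective. Its error per epoch is a geometrically decaying network term plus a term of order $\gamma^2$, and for $\gamma=M/\sqrt T$ the sum over $T$ epochs stays bounded. This proves the theorem of \cite{Jiang} for every order of the samples. Because the argument ignores the order, it does not measure any advantage of random permutations over fixed ones.

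\section{Appendix}

\subsection{Proof of Proposition \ref{prop:err}}\label{app:err}
\begin{proof}
The matrix in \eqref{eq:mix} is doubly stochastic, so it preserves averages, and
\[
\bar v_t=\bar x_t-\frac\gamma m\sum_{l=1}^m\sum_{i=0}^{n-1}\nabla f_{l,t}^i(x_{l,t}^i).
\]
Also $f=\frac1m\sum_{l,i}f_{l,t}^i$, whatever the permutations are. Hence
\begin{align*}
e_{j,t}={}&(v_{j,t}-\bar v_t)+(\bar x_t-x_{j,t})\\
&+\frac\gamma m\sum_{l=1}^m\sum_{i=0}^{n-1}\big(\nabla f_{l,t}^i(x_{j,t+1})-\nabla f_{l,t}^i(x_{l,t}^i)\big).
\end{align*}
The first two terms have norms at most $\delta_{t+1}$ and $\delta_t$. By \eqref{eq:opt} and Assumption \ref{as:f}(c), $x_{j,t+1}$ is within $\gamma G_\phi$ of $v_{j,t}$, which is a convex combination of $x_{1,t}^n,\dots,x_{m,t}^n$. So \eqref{eq:spread} gives
\[
\|x_{j,t+1}-x_{l,t}^i\|\le\gamma G_\phi+\delta_t+2\gamma nG_f=\delta_t+\gamma G.
\]
By Assumption \ref{as:f}(b), the third term has norm at most $\gamma nL(\delta_t+\gamma G)$.
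\end{proof}

\subsection{Proof of Proposition \ref{prop:dis}}\label{app:dis}
\begin{proof}
We begin with the standard mixing argument (cf.\ \cite{NO}). Fix $s$ and let $P_k=A(s+k-1)\cdots A(s)$, with $P_0=I$. Let $S_k=\{j:[P_k]_{j1}\ge\eta^k\}$, so that $S_0=\{1\}$. By Assumption \ref{as:net}(b), $S_{k+1}$ contains $S_k$ and all its neighbors in round $s+k$. By Assumption \ref{as:net}(c), the set therefore gains an element every $B$ rounds until it equals $[m]$. Thus $S_K=[m]$.

For any family $u$ we can now write
\[
(P_Ku)_j=\eta^Ku_1+(1-\eta^K)w_j,
\]
where each $w_j$ is a convex combination of $u_1,\dots,u_m$. So any $K$ consecutive rounds multiply the diameter by at most $1-\eta^K$. No round increases the diameter. Applying this to \eqref{eq:mix}, and using \eqref{eq:spread} and $\gamma\le M$, we get
\begin{equation}\label{eq:rec}
\delta_{t+1}\le(1-\eta^K)^{\lfloor(t+1)/K\rfloor}(\delta_t+2MnG_f).
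\end{equation}
The first factor is at most one, so $\delta_t\le\delta_0+2MnG_f\,t$. Substituting this into the right side of \eqref{eq:rec} gives $\delta_{t+1}\le b_{t+1}$. Finally, $\delta_0=b_0$.
\end{proof}

\end{document}
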